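\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that the $\Gamma$-bound for 0/1 D-Optimality\\
is an exact convex relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ponte, Fampa and Lee
that their $\Gamma$-bound is an exact convex relaxation of the 0/1
D-Optimality problem, obtaining the concavity of the $\Gamma$-function by
summing one scalar inequality. As a by-product, we confirm their conjecture
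that the $\Gamma$-bound dominates the Hadamard bound for the Data-Fusion problem.
\end{abstract}

\section{Introduction}

Our subject is the 0/1 D-Optimality problem
\begin{equation}\label{prob}\tag{D-Opt(0/1)}
\max\left\{\ldet\left(A^\top\Diag(x)A\right)\,:\,
\mathbf{e}^\top x=s,~x\in\{0,1\}^n\right\},
\end{equation}
for a matrix $A\in\mathbb{R}^{n\times m}$ of rank $m$ and an integer $s$ with
$m\le s\le n$. Each row of $A$ describes a candidate experiment in a linear
regression, and \ref{prob} asks for the $s$ experiments that give the confidence
ellipsoid of least volume.

\cite{PFL} developed a branch-and-bound algorithm for this problem, and
introduced for it the ``$\Gamma$-bound''. The main theorem behind that bound,
\cite[Thm.~7]{PFL}, says that it is an \emph{exact convex relaxation}: its
objective is concave, and agrees with that of \ref{prob} at every binary
feasible point. The agreement is a determinant calculation. The difficulty lies
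in the concavity of the ``$\Gamma$-function'', a piecewise-defined function of
the sorted eigenvalues of a matrix, and for this \cite{PFL} appeals to \cite{Nikolov}.

Several proofs of concavity are available. \cite{Nikolov} obtained the
$\Gamma$-function by dualizing an enclosing-ellipsoid problem, using Lewis's
subdifferential calculus for spectral functions. \cite{LiXie} expressed it as a
conjugate function, by reducing a matrix minimization to a vector minimization
with ordering constraints and then solving the latter.
\cite[Sec.~2.2]{MFLP} recently gave a direct derivation of this kind, with von
Neumann's trace inequality for the first step and explicit KKT multipliers for
the second. \cite[Sec.~3]{SK} instead defined a function by minimizing under
majorization constraints, proved it convex by partial minimization and a theorem
on convex spectral functions, and then identified it with the negative of the
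$\Gamma$-function. Those works have wider aims and establish more than
concavity. But each has to solve an auxiliary optimization problem, and each
uses a theorem to pass between vectors and matrices.

We avoid both steps. We split each eigenvalue as $\lambda_j=p_ja_j$\,, with
weights $p_j\in[0,1]$, so that the $\Gamma$-function becomes
$\sum_j p_j\log a_j$\,. Its value at binary points can then be read off, and its
concavity comes from summing instances of $\log z\le z-1$. From linear algebra,
the entire proof uses only the spectral theorem, the Schur-complement formula
for a determinant, and the fact that $MM^\top$ and $M^\top M$ share their
nonzero eigenvalues.

\medskip
\noindent{\bf Organization.}
In \S\ref{sec:function}, we define the $\Gamma$-function and prove that it is
concave. In \S\ref{sec:bound}, we complete the proof of \cite[Thm.~7]{PFL}.
In \S\ref{sec:fusion}, which is not needed for that proof, we apply the same
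inequality to a conjecture from \cite{PFL}.

\medskip
\noindent{\bf Notation.}
We write $\mathbb{S}^k_+$ for the cone of real symmetric positive-semidefinite
$k\times k$ matrices, and $0\prec\Omega\preceq I_k$ when $\Omega$ is symmetric
with all eigenvalues in $(0,1]$. The vector of ones is $\mathbf{e}$, the
diagonal matrix with diagonal $x$ is $\Diag(x)$, and the rows of $M$ indexed by
$T$ form $M_{T\cdot}$\,. We put $X\bullet Y:=\Trace(X^\top Y)$,
$\ldet:=\log\det$, and $\log 0:=-\infty$. Concave functions may take the value $-\infty$.

\section{The \texorpdfstring{$\Gamma$}{Gamma}-function and its concavity}\label{sec:function}

Throughout this section, $0<t\le k$ are integers, $X\in\mathbb{S}^k_+$ has
eigenvalues $\lambda_1\ge\cdots\ge\lambda_k$\,, and $\lambda_0:=+\infty$.

\subsection{The \texorpdfstring{$\Gamma$}{Gamma}-function as a weighted sum}

The first lemma serves to make the definition meaningful. We include a proof
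so that nothing is imported.

\begin{lemma}[\cite{Nikolov}]\label{lem:iota}
Exactly one $\iota\in\{0,\ldots,t-1\}$ satisfies
\begin{equation}\label{eq:iota}
\lambda_\iota~>~\delta:=\frac{1}{t-\iota}\sum_{j>\iota}\lambda_j~\ge~\lambda_{\iota+1}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i:=\sum_{j>i}\lambda_j-(t-i)\lambda_{i+1}$\,, for $0\le i<t$. Then
\eqref{eq:iota} says that $g_\iota\ge0$ and, if $\iota>0$, that $g_{\iota-1}<0$.
As $g_i-g_{i-1}=(t-i)(\lambda_i-\lambda_{i+1})\ge0$ and $g_{t-1}\ge0$, this holds
exactly for the first index at which $g$ is nonnegative.
\end{proof}

With $\iota$ and $\delta$ as in \eqref{eq:iota}, the \emph{$\Gamma$-function} is
\[
\Gamma_t(X):=\sum_{j=1}^{\iota}\log\lambda_j+(t-\iota)\log\delta.
\]
We note that $\delta\ge\lambda_{\iota+1}\ge\lambda_t$\,. When $\delta>0$, we define
\[
a_j:=\max\{\lambda_j\,,\delta\}>0,\qquad p_j:=\lambda_j/a_j\in[0,1],\qquad j=1,\ldots,k.
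\]

\begin{lemma}\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] If $\delta>0$, then $\sum_{j=1}^k p_j=t$ and $\Gamma_t(X)=\sum_{j=1}^k p_j\log a_j$\,.
\item[(b)] If $\rank(X)\le t$, then $\Gamma_t(X)=\sum_{j=1}^t\log\lambda_j$\,.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:iota}, the pair $(p_j\,,a_j)$ is $(1,\lambda_j)$ for
$j\le\iota$ and $(\lambda_j/\delta,\delta)$ for $j>\iota$, and the weights of the
second kind add up to $t-\iota$.

(b) If $\delta=0$, then $\lambda_t=0$ and both sides are $-\infty$. Otherwise,
$p_j=0$ for $j>t$, so (a) forces $p_j=1$, and hence $a_j=\lambda_j$\,, for all $j\le t$.
\end{proof}

\subsection{Concavity from one scalar inequality}

Next, we exhibit $\Gamma_t$ as an infimum of the affine functions
\[
L_{\gamma,\Omega}(X):=\gamma\,\Omega\bullet X-\ldet\Omega-t\log\gamma-t.
\]

\begin{proposition}\label{prop:concave}
For every $X\in\mathbb{S}^k_+$\,,
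\begin{equation}\label{eq:inf}
\Gamma_t(X)=\inf\left\{L_{\gamma,\Omega}(X)\,:\,\gamma>0,~0\prec\Omega\preceq I_k\right\}.
\end{equation}
In particular, $\Gamma_t$ is concave and upper semicontinuous on $\mathbb{S}^k_+$\,.
\end{proposition}

\begin{proof}
Suppose first that $\rank(X)\ge t$, so that $\delta>0$. Take any $\gamma$ and
$\Omega$ as in \eqref{eq:inf}, and write $X=\sum_j\lambda_ju_ju_j^\top$ and
$\Omega=\sum_i\omega_iv_iv_i^\top$ with orthonormal bases $(u_j)$ and $(v_i)$.
The numbers $c_{ij}:=(v_i^\top u_j)^2$ have all row sums and column sums equal to
one, and $\Omega\bullet X=\sum_{i,j}c_{ij}\omega_i\lambda_j$\,. Using
$\log z\le z-1$ on the first term below, and $p_j\le1$, $\omega_i\le1$ on the
second, we have for all $i,j$
\begin{equation}\label{eq:scalar}
p_j\log(\gamma a_j)~=~p_j\log(\gamma\omega_ia_j)+p_j\log\frac1{\omega_i}
~\le~\gamma\omega_i\lambda_j-p_j+\log\frac1{\omega_i}\,.
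\end{equation}
Multiplying by $c_{ij}$ and summing, we get from Lem.~\ref{lem:weights}(a) that
\[
\Gamma_t(X)+t\log\gamma~\le~\gamma\,\Omega\bullet X-t-\ldet\Omega,
\]
which is $\Gamma_t(X)\le L_{\gamma,\Omega}(X)$. Equality holds for
$\gamma:=1/\delta$, $v_j:=u_j$ and $\omega_j:=\delta/a_j$\,. Indeed, only the
terms with $i=j$ then count, and for these \eqref{eq:scalar} is tight, because
$\gamma\omega_ja_j=1$ and at least one of $p_j$\,, $\omega_j$ equals one.

If instead $r:=\rank(X)<t$, then $\Gamma_t(X)=-\infty$ by
Lem.~\ref{lem:weights}(b). For $\gamma\ge1$, let $\Omega$ act as $1/\gamma$ on the
range of $X$ and as $1$ on its null space. Then
$L_{\gamma,\Omega}(X)=\Trace(X)-(t-r)\log\gamma-t$, which tends to $-\infty$ as
$\gamma\to\infty$.
\end{proof}

\begin{remark}
Formula \eqref{eq:inf} is a variant of the conjugate formula of \cite{LiXie},
whose matrix variable $\Theta$ corresponds to $\gamma\Omega$. Our minimizer gives
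$\gamma\Omega=\sum_j u_ju_j^\top/a_j$\,, the supergradient found there and used
for variable fixing in \cite[Sec.~3.3]{PFL}. Their formula involves the product
of the $t$ \emph{least} eigenvalues of $\Theta$, which is what brings in a
rearrangement inequality and ordering constraints. In \eqref{eq:inf}, the full
determinant and the condition $\Omega\preceq I_k$ take its place. Because
\eqref{eq:scalar} holds for \emph{every} pair $(i,j)$, the two spectra never have
to be matched up.
\end{remark}

\begin{remark}
Two of the ingredients are borrowed. Averaging a scalar inequality against
$(v_i^\top u_j)^2$ is a classical way to prove trace inequalities such as
Klein's (see \cite{Carlen} for background). Weights in $[0,1]$ with a prescribed
sum occur in the subdifferential computed by \cite{Nikolov}, and weights of the
form $\min\{1,\lambda_j/\delta\}$ are familiar from the ``$k$-support norm''
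(see \cite{MPS}).
\end{remark}

\section{The \texorpdfstring{$\Gamma$}{Gamma}-bound and its exactness}\label{sec:bound}

Let $t:=n-s$, and let $W\in\mathbb{R}^{n\times(n-m)}$ be any matrix with
\[
WW^\top=I_n-A(A^\top A)^{-1}A^\top.
\]
The \emph{$\Gamma$-bound} of \cite{PFL} is
\begin{equation}\label{gammabound}\tag{$\Gamma_{\text{D-Opt(0/1)}}$}
\max\left\{\ldet(A^\top A)+\Gamma_t\left(W^\top\Diag(y)W\right)\,:\,
\mathbf{e}^\top y=t,~0\le y\le\mathbf{e}\right\}.
\end{equation}
It is written there in terms of a compact singular-value decomposition
$A=U\Sigma V^\top$. The two descriptions coincide, as
$UU^\top=A(A^\top A)^{-1}A^\top$ and $2\sum_i\log\Sigma_{ii}=\ldet(A^\top A)$.
If $s=n$, the only feasible points are $x=\mathbf{e}$ and $y=0$, and with
$\Gamma_0:=0$ there is nothing to prove. So we assume that $0<t\le n-m$.

\begin{theorem}[{\cite[Thm.~7]{PFL}}]\label{thm:main}
The objective of \ref{gammabound} is concave on its feasible polytope. For every
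feasible $x$ of \ref{prob}, the point $y:=\mathbf{e}-x$ lies in this polytope, and
\[
\ldet\left(A^\top\Diag(x)A\right)=\ldet(A^\top A)+\Gamma_t\left(W^\top\Diag(y)W\right),
\]
where both sides may be $-\infty$.
\end{theorem}

\begin{proof}
Concavity follows from Prop.~\ref{prop:concave}, as $W^\top\Diag(y)W$ is linear
in $y$. For feasible $x$, the vector $y=\mathbf{e}-x$ is the incidence vector of
a set $T$ of size $t$, so it is feasible. Taking the Schur complement of each
diagonal block in turn, we have
\[
\det\left(A^\top A-A_{T\cdot}^\top A_{T\cdot}\right)
=\det\begin{pmatrix}A^\top A&A_{T\cdot}^\top\\ A_{T\cdot}&I_t\end{pmatrix}
=\det(A^\top A)\,\det\left(W_{T\cdot}W_{T\cdot}^\top\right).
\]
The matrix on the left is $A^\top\Diag(x)A$. The matrix
$W^\top\Diag(y)W=W_{T\cdot}^\top W_{T\cdot}$ has rank at most $t$, and its $t$
greatest eigenvalues are the eigenvalues of $W_{T\cdot}W_{T\cdot}^\top$\,. So
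$\Gamma_t(W^\top\Diag(y)W)=\ldet(W_{T\cdot}W_{T\cdot}^\top)$ by
Lem.~\ref{lem:weights}(b), and we finish by taking logarithms.
\end{proof}

The determinant identity in this proof is the one used in \cite{PFL}. A form of
it without singular values appears in \cite[Thm.~11]{PFLmaps}.

\section{The Hadamard bound for the Data-Fusion problem}\label{sec:fusion}

Given a positive-definite $B$ of order $m$, a matrix
$G\in\mathbb{R}^{k\times m}$, and an integer $0<t<k$, the \emph{Data-Fusion
problem} is to maximize $\ldet(B+G^\top\Diag(x)G)$ over $x\in\{0,1\}^k$ with
$\mathbf{e}^\top x=t$. Let $C:=I_k+GB^{-1}G^\top$ have Cholesky factorization
$\Psi\Psi^\top$ and sorted diagonal entries $d_1\ge\cdots\ge d_k$\,. The
$\Gamma$-bound of \cite{Fusion} and the Hadamard bound of \cite{KLW} are
\begin{align*}
\mathfrak{z}_\Gamma&:=\ldet B+\max\left\{\Gamma_t\left(\Psi^\top\Diag(z)\Psi\right)\,:\,
\mathbf{e}^\top z=t,~0\le z\le\mathbf{e}\right\},\\
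\mathfrak{z}_{\mathcal H}&:=\ldet B+\textstyle\sum_{i=1}^t\log d_i\,.
\end{align*}
\cite[Sec.~3.4.1]{PFL} proved that
$\mathfrak{z}_\Gamma-\mathfrak{z}_{\mathcal H}\le\sum_{i=2}^t\log(d_1/d_i)$, and
conjectured the following. We do not know of an earlier proof.

\begin{theorem}\label{thm:hadamard}
Every Data-Fusion instance satisfies $\mathfrak{z}_\Gamma\le\mathfrak{z}_{\mathcal H}$\,.
\end{theorem}

\begin{proof}
For feasible $z$, the matrix $X:=\Diag(z)^{1/2}C\Diag(z)^{1/2}$ has the same
eigenvalues as $\Psi^\top\Diag(z)\Psi$. Take $\gamma:=1/d_t$\,, and let $\Omega$
be diagonal with $\Omega_{ii}:=\min\{1,d_t/C_{ii}\}$. Then
\[
\gamma\,\Omega\bullet X=\sum_{i=1}^k z_i\min\{C_{ii}/d_t\,,1\}\le t
\qquad\text{and}\qquad
-\ldet\Omega-t\log\gamma=\sum_{i=1}^t\log d_i\,.
\]
By Prop.~\ref{prop:concave}, we get
$\Gamma_t(X)\le L_{\gamma,\Omega}(X)\le\sum_{i=1}^t\log d_i$\,.
\end{proof}

\section{Conclusion}

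Both halves of Thm.~\ref{thm:main} rest on the fact that the weights $p_j$ lie in
$[0,1]$ and add up to $t$. At a binary point with finite objective value, at most
$t$ weights are nonzero, so these all equal one, and the relaxation is exact. At
a general point, the same fact turns \eqref{eq:scalar} into a supporting
hyperplane, and the relaxation is convex. As \S\ref{sec:function} makes no
reference to \ref{prob}, it applies unchanged to the ``factorization bound'' for
maximum-entropy sampling (see \cite{LiXie,Nikolov}).

\end{document}
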